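# How the Observer Filter Limits the Contraction of Adaptive Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract—** Output feedback model predictive control (MPC) with adaptive tubes obtains its parameter uncertainty set from a regression filtered by a stable observer matrix $F$. The effect of $F$ on this set is determined for i.i.d. disturbances whose density is bounded above and below on a polytope. If $F$ has spectral radius $\rho>0$, the diameter after $T$ steps decays more slowly than every power of $T$, under every controller that keeps the signals bounded. For almost every such $F$, it is at least $\exp\big(-(1+o(1))\sqrt{2\log(1/\rho)\log T/n}\big)$, where $n$ is the plant order. Identifiable plants attain this rate under stabilizing linear feedback with sufficiently strong random probing. For randomly probed linear loops, the limit set is found exactly near the true parameter. For an identifiable single-output plant, it has positive volume below an explicit probing threshold, despite persistent excitation. For a controllable single-input single-output plant, the threshold vanishes for all stabilizing linear controllers exactly when the observer is a peak-optimal predictor. Finally, one finite bank of finite impulse response (FIR) filters restores a polynomial rate, for every $F$, in all persistently excited linear loops of a given order and stability margin, with random probing or none.

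**Index Terms—** Adaptive observers, set-membership identification, tube MPC, convergence rates.

## I. Introduction

Adaptive tube MPC enforces hard constraints on an uncertain plant by guarding against every model that the data have not excluded. Its advantage over robust MPC depends on how far, and how quickly, the set of these models contracts.

For regressions with independent noise, a tight noise bound and persistent excitation make the set converge to the true parameter [3], [4]. This principle is carried over to adaptive MPC in [5], which also treats inexact bounds and noisy state measurements. For measured states and disturbances distributed uniformly on a polytope, the diameter is $\tilde O(1/T)$ [6], [7], and a matching lower bound for boxes is given in [8]. Recent extensions cover bilinear and analytic dynamics [9], [10]. In these works, each regression error involves a bounded number of independent noise samples.

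Dey and Bhasin [1] extend their adaptive tubes [2] to output feedback. They filter the data through a Schur matrix $F$, append further filtered rows in the manner of Lion and Kreisselmeier [11], [12], and intersect the resulting non-falsified sets. They prove that the sets are nested and contain the true parameter, and suggest persistent excitation for better convergence. Their regression error has a tight bound. However, it generally depends on the entire disturbance history and is correlated with the regressor, so the convergence results above do not apply.

This paper asks what the choice of $F$ does to learning. A nearly correct model is falsified only when the regression error is nearly extremal. This requires a long run of nearly extremal disturbances. Such runs are rare, which limits the rate. They also largely determine the regressor, so that excitation present at other times is of no use.

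For i.i.d. disturbances with a density bounded above and below on a polytope, the following results are obtained.

- The limit set of a randomly probed linear loop is, near the true parameter, a sublevel set of a worst-case prediction error. For identifiable single-output plants, this gives a sharp probing threshold (Theorem 1).
- For controllable single-input single-output plants, the observers whose threshold is always zero are characterized (Theorem 2). With a symmetric disturbance box and a positive observer impulse response, convergence fails for every bounded loop that settles under constant disturbances (Theorem 3).
- Unless $F$ is nilpotent, no controller with bounded signals achieves a polynomial rate. For almost every $F$ and identifiable, stabilizable plants, the best rate is found with its sharp constant (Theorem 4).
- A fixed number of additional linear inequalities per step makes persistent excitation sufficient for a polynomial rate, in randomly probed or unprobed linear loops of a given order and stability margin (Theorem 5).

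*Notations:* $|\cdot|$ is the Euclidean or Frobenius norm, and $\oplus$ is the Minkowski sum. For a row $g$, $h_{\mathbb D}(g)\triangleq\max_{d\in\mathbb D}gd$. Sequences vanish at negative times and are identified with power series in the delay $z$. Products of sequences are convolutions, and $G_k$ or $[G]_k$ is the coefficient of $z^k$. The norm $\|G\|_1$ sums the absolute values of all entries of all coefficients. The letter $c$ denotes positive constants that may change between occurrences, and "a.s." means almost surely.

## II. Problem Statement

As in [1], the plant is in observable canonical form,

$$x_{t+1}=(S+\mathcal AC)x_t+Bu_t+d_t,\qquad y_t=Cx_t,\tag{1}$$

$$S=\begin{bmatrix}0&I_{n-q}\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}I_q&0\end{bmatrix},$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^q$. The disturbance lies in a known convex polytope $\mathbb D$ with the origin in its interior. The designer chooses a Schur matrix $F=S+\mathcal FC$, whose spectral radius is denoted by $\rho$.

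Let $p\triangleq[\mathcal A-\mathcal F\;\;B]$ and $\zeta_t\triangleq[y_t^\top\;u_t^\top]^\top$. For a matrix $v$ of the same size as $p$, write $M_tv\triangleq\sum_{k<t}F^kv\zeta_{t-1-k}$. Then

$$y_t=CM_tp+CF^tx_0+\eta_t,\qquad \eta_t\triangleq\sum_{k<t}CF^kd_{t-1-k}\in\mathcal N_t\triangleq\bigoplus_{k<t}CF^k\mathbb D.$$

Starting from polytopes $\Pi_0\ni p$ and $\mathbb X_0\ni x_0$, the update in [1] retains the pairs $(\bar p,\bar x_0)$ that satisfy

$$y_t-CM_t\bar p-CF^t\bar x_0\in\mathcal N_t\tag{2}$$

and a number of augmented rows. With (2) as row $0$, the residual and the noise set of row $i\ge1$ both start at zero and follow the recursion

$$(\cdot)_{t,i}=\sigma(\cdot)_{t-1,i}+(1-\sigma)(\cdot)_{t-1,i-1},\qquad\sigma\in(0,1),\tag{3}$$

where sets are added in the Minkowski sense. Let $\Pi_T$ be the resulting parameter set and $\Pi_\infty\triangleq\bigcap_T\Pi_T$. The joint set may be kept, or replaced at each step by the product of its projections.

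**Assumption 1.** The $d_t$ are i.i.d. on $\mathbb D$, with a density bounded between two positive constants. The parameter $p$ is interior to $\Pi_0$, and $\sup_t|\zeta_t|<\infty$ a.s.

Parametric uncertainty enters the constraint tightening of [1] through $\bigoplus_kF^k\mathfrak D_{yu_t}$, where

$$\mathfrak D_{yu_t}=\{(\bar p-\hat p_t)\zeta\mid\bar p\in\Pi_t,\ \zeta\in C\mathbb X\times\mathbb U\},\qquad\hat p_t\in\Pi_t.$$

The constraint sets $\mathbb X$ and $\mathbb U$ are compact neighborhoods of the origin. The radius of this tightening is therefore within constant factors of $\operatorname{diam}\Pi_t$, whatever the point estimate $\hat p_t$. The objective is to find the limit of $\Pi_T$ and the rate at which its diameter decays.

**Lemma 1.** Let $\bar p\in\Pi_0$ and $v=p-\bar p$. If

$$\eta_t+CM_tv\in\mathcal N_t\tag{4}$$

for $1\le t\le T$, then $\bar p\in\Pi_T$. Conversely, if $\bar p\in\Pi_T$, then $\operatorname{dist}(\eta_t+CM_tv,\mathcal N_t)\le c|F^t|$ for $1\le t\le T$.

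*Proof:* Condition (4) is (2) for the pair $(\bar p,x_0)$, and it is trivial at $t=0$. By induction in (3), this pair satisfies every augmented row, so it is never removed. The converse follows from (2), since $\mathbb X_0$ is bounded. ∎

*Remark 1.* The backup step of [1] enlarges the sets. All lower bounds below remain valid when it is used. The upper bounds concern the update without this enlargement.

## III. Limit of the Uncertainty Sets

### A. Worst-case residuals in a linear loop

Define

$$E\triangleq C(I-zS)^{-1},\qquad e\triangleq zEd,\qquad\Phi\triangleq(I-zE\mathcal F)^{-1}.$$

The matrix $E$ is a polynomial of degree less than $n$, with $EC^\top=I$ and $\Phi E=C(I-zF)^{-1}$. Hence $\Phi$ is stable, and

$$\eta_t+CM_tv=[\Phi(e+zEv\zeta)]_t.\tag{5}$$

**Assumption 2.** The input is $u=\mathcal Ky+r$, where $\mathcal K$ is a causal, finite-dimensional, internally stabilizing linear time-invariant controller and $r_t\in[-\delta,\delta]^m$ with $\delta\ge0$.

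The signal $r$ may depend on the data. The probing is called *random* if the $r_t$ are i.i.d., uniform on this cube and independent of $d$. This includes $r=0$ when $\delta=0$.

The shifted state $x'_t=x_t-\sum_{k<t}S^kd_{t-1-k}$ satisfies

$$x'_{t+1}=(S+\mathcal AC)x'_t+Bu_t+\mathcal Ae_t,\qquad y_t=Cx'_t+e_t.\tag{6}$$

Under Assumption 2, therefore, $\zeta=G_ee+G_rr$ up to an exponentially decaying term, where $G_e$ and $G_r$ are stable closed-loop maps. Set

$$\Delta_v\triangleq zEvG_e,\qquad\Gamma_v\triangleq zEvG_r.$$

With random probing, the limiting covariance of $CM_tv$ is nonzero exactly when $(\Delta_v,\delta\Gamma_v)\ne0$. The loop is *persistently excited* if this holds for all $v\ne0$.

The plant is *identifiable* if no other parameter gives the same transfer matrix from $u$ to $y$. For $q=1$, controllability suffices. Identifiability implies $\Gamma_v\ne0$ for $v\ne0$. Indeed, if $\Gamma_v=0$, then $M_t(p-v)$ is a state trajectory of the model $p-v$ that reproduces any disturbance-free response of the plant from rest. For an identifiable plant, random probing with any $\delta>0$ thus gives persistent excitation.

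For a summable sequence $\lambda$ of rows in $\mathbb R^{1\times q}$, the worst-case value of $\lambda e$ is

$$h(\lambda)\triangleq\sum_{k\ge0}h_{\mathbb D}([\lambda E]_k).$$

This function is sublinear, and $c^{-1}\|\lambda\|_1\le h(\lambda)\le c\|\lambda\|_1$ because $\lambda=\lambda EC^\top$. Define

$$j_\lambda(v)\triangleq h(\lambda+\lambda\Delta_v)-h(\lambda)+\delta\|\lambda\Gamma_v\|_1,\qquad J_\delta(v)\triangleq\max_{|\ell|=1}j_{\ell\Phi}(v),\tag{7}$$

where $\ell$ ranges over constant rows. Both functions are convex in $v$ and vanish at $v=0$.

### B. Limit set and probing threshold

Let

$$\mathcal V_\delta\triangleq\{v\mid J_\delta(v)\le0\},\qquad\delta^*\triangleq\inf\Big\{\delta\ge0\;\Big|\;\inf_{v\ne0}J_\delta(v)/|v|>0\Big\}.$$

**Theorem 1.** Under Assumptions 1 and 2, the following hold a.s.

1. There is a random neighborhood $\mathcal O$ of $p$ such that $(p-\mathcal V_\delta)\cap\mathcal O\subseteq\Pi_\infty$.
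2. With random probing, $\Pi_\infty\subseteq p-\mathcal V_\delta$. In particular, $\Pi_\infty=\{p\}$ if $\delta>\delta^*$.
3. For an identifiable plant, $\delta^*<\infty$. If also $q=1$, then
$$\delta^*=\max\Big\{0,\ \sup_{v\ne0}\frac{-J_0(v)}{\|\Phi\Gamma_v\|_1}\Big\},\tag{8}$$
and $\Pi_\infty$ has nonempty interior whenever $\delta<\delta^*$.

*Proof:* See Appendix II. ∎

A nearby model thus survives random probing exactly when its worst-case prediction error is no larger than that of the true model in any output direction. A wrong model can achieve this by compensating for a poor choice of $F$.

### C. Choice of the observer

In this subsection, $q=m=1$. With $a\triangleq1-zE\mathcal A$ and $b\triangleq zEB$, the plant reads

$$ay-bu=e+Ex_0.\tag{9}$$

Each summable $\mu$ with $\mu_0=1$ defines a predictor $y-\mu(ay-bu)$ of $y$ from past data. Its asymptotic error range is $[-h(-\mu),h(\mu)]$. The observer with the true parameter corresponds to $\mu=\Phi$. The matrix $F$ is called *peak-optimal* if no such $\mu$ satisfies both $h(\mu)<h(\Phi)$ and $h(-\mu)<h(-\Phi)$.

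**Theorem 2.** Let $q=m=1$ and let (1) be controllable. Then $\delta^*=0$ for every stabilizing $\mathcal K$ if and only if $F$ is peak-optimal. For a box $\mathbb D=\prod_i[-\bar d_i,\bar d_i]$, the only peak-optimal matrix is the deadbeat choice $F=S$.

*Proof:* See Appendix III. ∎

This is a worst-case counterpart of the bias that an incorrect noise model causes in closed-loop prediction error identification [13].

The obstruction also occurs under nonlinear and time-varying control. A loop is said to *settle to within* $\gamma$ if, a.s., there are $L$, $t_0$ and $\theta>0$ with the following property: $|\zeta_t-\zeta_{t-1}|\le\gamma$ whenever $t\ge t_0$ and $e_{t-L},\dots,e_t$ lie in an interval of length $\theta$.

**Theorem 3.** Let $q=m=1$, $\mathbb D=\prod_i[-\bar d_i,\bar d_i]$, and $\Phi_k>0$ for all $k\ge0$. There is $\gamma_0>0$, depending only on the plant, $F$ and $\mathbb D$, such that $\Pi_\infty$ a.s. has nonempty interior in every loop that satisfies Assumption 1 and settles to within $\gamma_0$. In particular, $\delta^*>0$ for every stabilizing $\mathcal K$.

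*Proof:* See Appendix IV. ∎

## IV. Rate of Contraction

### A. Rate imposed by the observer poles

For $\rho>0$, the pair $(F,\mathbb D)$ is called *nonresonant* if $F$ has an eigenvalue $\nu$ of modulus $\rho$ such that:

- $\nu^i$ is an algebraically simple eigenvalue of $F^i$ for every $i\ge1$;
- the left eigenvector of $\nu$ annihilates no edge direction of $\mathbb D$.

*Remark 2.* For a given $\mathbb D$, almost every $\mathcal F$ is nonresonant. It suffices that every $F^i$ has distinct eigenvalues and that $(F,\omega)$ is controllable for every edge direction $\omega$. Each of these countably many conditions excludes the zeros of a polynomial in $\mathcal F$, so one example satisfying all of them is enough. For $q=1$, the left eigenvectors are $(\nu^{n-1},\dots,\nu,1)$, and distinct positive eigenvalues outside a finite set give an example. For $q>1$, a preliminary output injection makes the pair observable from a single output [14], and the same construction applies after a change of coordinates.

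**Theorem 4.** Let Assumption 1 hold, let $\rho>0$, and define

$$\Lambda\triangleq\log\frac1\rho,\qquad R_T\triangleq\frac{\log(1/\operatorname{diam}\Pi_T)}{\sqrt{\log T}}.$$

The following hold a.s.

1. For every controller, $\limsup_TR_T\le\sqrt{2\Lambda}$.
2. If $(F,\mathbb D)$ is nonresonant, then for every controller $\limsup_TR_T\le\sqrt{2\Lambda/n}$.
3. Under Assumption 2 with random probing and $\delta>\delta^*$, $\liminf_TR_T\ge\sqrt{2\Lambda/n}$.

If instead $\rho=0$, the conditions of part 3 give $\operatorname{diam}\Pi_T=O\big((\log T/T)^{1/n^2}\big)$ a.s.

*Proof:* See Appendix V. ∎

When parts 2 and 3 both apply,

$$\operatorname{diam}\Pi_T=\exp\Big(-(1+o(1))\sqrt{\tfrac2n\log\tfrac1\rho\,\log T}\Big).\tag{10}$$

Parts 1 and 2 cover the MPC law of [1] whenever it meets its constraints. They also cover any added excitation design that keeps the signals bounded.

*Remark 3.* The form of (10) reflects the known $\exp(-c\log^2(1/\epsilon))$ small deviations of positive i.i.d. sums with geometric weights; see [15] and its references. The proof here needs such estimates uniformly over output directions, for oscillating matrix weights, and jointly with a dependent regressor.

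### B. A finite bank of additional rows

By Lemma 1, the augmented rows (3) remove neither the threshold nor the slow rate, since they are implied by past instances of (2). Consider instead a finite set $\mathcal L$ of polynomial rows, each used with its own exact noise bound. For $\bar p=[\bar{\mathcal A}-\mathcal F\;\;\bar B]$, impose

$$\big[\lambda\big(y-zE[\bar{\mathcal A}\;\;\bar B]\zeta\big)\big]_t\le h(\lambda),\qquad\lambda\in\mathcal L,\quad t\ge n+\deg\lambda.\tag{11}$$

These inequalities are linear in $\bar p$, use a fixed window of data, and have constant right-hand sides.

**Theorem 5.** Given $\mathbb D$, $q$, an integer $n_0$ and $\varrho_0\in(0,1)$, there exist a finite set $\mathcal L$ and $\alpha>0$ such that the update supplemented by (11) has the following properties for every Schur $F$.

1. For all inputs and all disturbances in $\mathbb D$, the sets $\Pi_T$ are nested polytopes containing $p$.
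2. Let Assumptions 1 and 2 hold with random probing of any amplitude $\delta\ge0$. If the closed loop is persistently excited, has order at most $n_0$ and has spectral radius at most $\varrho_0$, then
$$\operatorname{diam}\Pi_T=O\big((\log T/T)^\alpha\big)\quad\text{a.s.}$$

*Proof:* See Appendix VI. ∎

In these loops, $F$ can therefore be chosen for the state estimation tube alone. The bank is obtained by compactness, and no numerical value or optimality is claimed for $\alpha$.

## V. Examples and Discussion

*A scalar plant.* Let $x_{t+1}=u_t+d_t$, $x_0=0$, $\mathbb D=[-1,1]$, $\mathcal K=0$ and $F=f\in(0,1/2]$. For the model with pole $\bar a$ and input gain $1-\beta$, (7) gives

$$(1-f)J_\delta=|f-\bar a|-f+\delta\big((1-f)|\beta|+|\beta f-\bar a|\big).$$

The bracket is at least $|\bar a|$, with equality at $\beta=0$. Hence (8) gives $\delta^*=1$ however small $f$ is, whereas $\delta^*=0$ at $f=0$. For $\beta=0$, the residual is

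$$d_{t-1}+\sum_{k=1}^{t-1}f^{k-1}\big((f-\bar a)d_{t-1-k}-\bar au_{t-1-k}\big).$$

If $|u_t|\le\delta\le1$, no input or disturbance sequence ever falsifies a model with $\beta=0$ and $0\le\bar a\le2f/(1+\delta)$.

*The example of [1].* Here $\mathbb D$ is a box and $\Phi=1/(1-0.03z-0.01z^2)$ has positive coefficients. The eigenvalues of $F$ are approximately $0.1161$ and $-0.0861$, and the pair is nonresonant. The prior is a triangle in the plane of $(\mathcal A_1,B_2)$, with $p$ in its relative interior.

The lower bounds apply within this plane, because Appendix V retains a whole ball when $q=1$, and the direction $v^\circ$ of Appendix IV lies in the plane. For disturbances as in Assumption 1, every controller with bounded signals therefore a.s. has

$$\operatorname{diam}\Pi_T\ge\exp\big(-1.47\sqrt{\log T}\big)\quad\text{for all large }T.$$

Every such controller that settles to within $\gamma_0$ leaves a limit set of positive area. Whether the MPC law of [1] settles in this sense is not established here.

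*A case in which tuning $F$ is insufficient.* Let $n=2$, $q=m=1$ and

$$\mathbb D=\{(w_1+w_2/4,\ w_1/2)\mid|w_1|,|w_2|\le1\}.$$

Then $h(\pm\mu)=\|(1+z/2)\mu\|_1+\|\mu\|_1/4$. This equals $7/4$ at $\mu=1$ and $3/2$ at $\mu=1/(1+z/2)$, so the deadbeat observer is not peak-optimal. For any controllable plant, it fails to converge in some persistently excited linear loop, by Theorems 1 and 2. Every other observer is slower than any polynomial, by Theorem 4. The additional rows (11) avoid both effects within the class of Theorem 5.

## VI. Conclusion

Under the stated disturbance model, the observer matrix governs the contraction of the uncertainty sets used by adaptive tubes. Any nonzero observer pole excludes a polynomial rate. For controllable single-input single-output plants, an observer that is not peak-optimal prevents convergence in some persistently excited loop. A finite FIR bank with exact noise bounds removes both effects in randomly probed or unprobed linear loops of a given order and stability margin. Explicit small banks, and upper bounds for constrained nonlinear loops, remain open.

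## Appendix I: Falsification by Nearly Extremal Disturbances

The argument below adapts the boundary-visiting and covering method of [3], [6] to runs of growing length.

Let Assumptions 1 and 2 hold. Let $\mathcal L$ be a family of rows satisfying $|[\lambda E]_k|\le c\rho_1^k$ uniformly, with $\rho_1\in(0,1)$. Fix $\varrho<1$ larger than $\rho$, $\rho_1$ and the closed-loop spectral radius. For $\lambda\in\mathcal L$, put $g=(\lambda+\lambda\Delta_v)E$ and $zg'=\lambda\Gamma_v$. Then

$$[\lambda(e+zEv\zeta)]_t=\sum_{k<t}(g_kd_{t-1-k}+g'_kr_{t-1-k})+O(|v|\varrho^t),\tag{12}$$

$$|g_k-[\lambda E]_k|+|g'_k|\le c|v|\varrho^k,\qquad\sum_{k\ge0}\big(h_{\mathbb D}(g_k)+\delta\|g'_k\|_1\big)=h(\lambda)+j_\lambda(v).\tag{13}$$

Fix $c_0\ge0$. Say that $v$ *passes at time $t$* if the left side of (12) is at most $h(\lambda)+c_0\varrho^t$ for all $\lambda\in\mathcal L$. Let $\mathcal P_T$ be the set of $v$ that pass at all times in $[T/2,T]$. This set is convex and contains $0$.

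**Lemma 2.** With random probing, the following hold a.s.

1. Every $v$ with $\sup_{\mathcal L}j_\lambda(v)>0$ fails at infinitely many times.
2. Suppose $\max_{\mathcal L}j_\lambda(v)\ge\kappa|v|$ for all $v$, with $\kappa>0$. For each $\gamma\in(0,1)$ and all large $T$, $\mathcal P_T$ lies in the ball of radius $\exp\big(-\gamma\sqrt{2\log(1/\rho_1)\log T/n}\big)$ about $0$.
3. If, in addition, every $\lambda E$ is a polynomial of degree less than $L$, the radius can be taken as $O\big((\log T/T)^{1/(nL)}\big)$.

*Proof:* Fix $\lambda$ and $v^*$ with $|v^*|=\epsilon>0$, and form $g,g'$ at $v^*$. Choose $d_k^*\in\mathbb D$ and $r_k^*\in[-\delta,\delta]^m$ maximizing $g_kd$ and $g'_kr$. For $t\ge K$ and $0<\tau_k\le\theta\le1$, consider the event

$$|d_{t-1-k}-d_k^*|\le\tau_k,\qquad|r_{t-1-k}-r_k^*|\le\theta\qquad(0\le k<K).\tag{14}$$

By convexity of $\mathbb D$ and the lower density bound, its probability satisfies $\pi\ge\prod_{k<K}(\tau_k^n\theta^m/c)$. Events on disjoint windows are independent.

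By (12), (13) and the deterministic bound on $\zeta$ in a stable linear loop, (14) makes every $v$ with $|v-v^*|\le\theta\epsilon$ fail at time $t$, provided that

$$\sum_{k<K}|[\lambda E]_k|\tau_k+c\sum_{k\ge K}|[\lambda E]_k|+c\epsilon(\theta+\varrho^K)+c(1+\epsilon)\varrho^t<j_\lambda(v^*).\tag{15}$$

*Part 1.* If $j_\lambda(v^*)>0$, then (15) holds for a large fixed $K$, small fixed tolerances and all large $t$. The event (14) a.s. occurs infinitely often, and each time excludes the same neighborhood of $v^*$. Countably many such neighborhoods cover the set in question.

*Part 2.* Write $\epsilon=\exp(-s)$ and $\Lambda_1=\log(1/\rho_1)$. Take

$$K=\big\lceil(s+\log(1/\theta))/\Lambda_1\big\rceil,\qquad\tau_k=\theta\epsilon\rho_1^{-k}/K.$$

For fixed $\theta$ and large $s$, one has $\tau_k\le1/K\le\theta$, $\rho_1^K\le\theta\epsilon$ and $\varrho^K\le\theta$. Once $\varrho^t\le\theta\epsilon$, the left side of (15) is at most $c\theta\epsilon$, with $c$ independent of $\theta$. Fix $\theta<\kappa/c$. Summing the logarithms of the tolerances gives

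$$\log\pi\ge-\frac{ns^2}{2\Lambda_1}-O(s\log s).$$

The sphere $|v|=\epsilon$ has a $\theta\epsilon$-net whose size is independent of $\epsilon$. For each net point, choose $\lambda$ with $j_\lambda\ge\kappa\epsilon$, and use disjoint windows in $[T/2,T]$. For $T\ge cs$, the probability that $\mathcal P_T$ meets the sphere is at most

$$c\exp\big(-\pi T/(cK)\big),\tag{16}$$

where $\pi$ now denotes the common lower bound. For $s=\gamma\sqrt{2\Lambda_1\log T/n}$, one has $\pi\ge T^{-\gamma^2-o(1)}$, so (16) is summable. The Borel–Cantelli lemma applies, and a convex set that contains $0$ and misses the sphere lies inside it.

*Part 3.* Take a constant $K\ge L$ with $\varrho^K\le\theta$. Put $\tau_k=\theta\epsilon$ for $k<L$ and $\tau_k=\theta$ otherwise. Then (15) holds as before, and $\pi\ge\epsilon^{nL}/c$. Choosing $\epsilon^{nL}$ as a large multiple of $\log T/T$ makes (16) summable. ∎

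For $\mathcal L=\{\ell\Phi\mid|\ell|=1\}$, any $\rho_1\in(\rho,1)$ is admissible. By Lemma 1 and (5), with a suitable $c_0$, every $v\in p-\Pi_T$ passes at all times $1\le t\le T$.

## Appendix II: Proof of Theorem 1

Let $v\in\mathcal V_\delta$ with $|v|\le1$, and let $\lambda=\ell\Phi$ with $|\ell|=1$. Since $\Delta_v$ has no constant term, $g_0=\ell C$ in (12). This is a unit row, so

$$g_0d_{t-1}\le h_{\mathbb D}(g_0)-\operatorname{dist}(d_{t-1},\partial\mathbb D).$$

Bound every other term in (12) by its maximum. Using (13), $j_\lambda(v)\le0$ and $h(\lambda)\le h_{\mathcal N_t}(\ell)+c\varrho^t$ gives

$$\ell(\eta_t+CM_tv)\le h_{\mathcal N_t}(\ell)-\operatorname{dist}(d_{t-1},\partial\mathbb D)+c\varrho^t,$$

uniformly in $\ell$ and $v$. The upper density bound implies

$$\Pr\{\operatorname{dist}(d_t,\partial\mathbb D)\le x\}\le cx.\tag{17}$$

By Borel–Cantelli, all these $v$ satisfy (4) after one finite random time. At each earlier time $t\ge1$, $\eta_t$ is a.s. interior to $\mathcal N_t$, so all sufficiently small $v$ satisfy (4) there too. Lemma 1 proves part 1.

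Part 2 follows from Lemma 2(1), since $\mathcal V_\delta=\{0\}$ for $\delta>\delta^*$.

For an identifiable plant, $\max_{|\ell|=1}\|\ell\Phi\Gamma_v\|_1$ is a norm in $v$. Hence $J_\delta(v)\ge(\delta/c-c)|v|$, and $\delta^*<\infty$. For $q=1$,

$$J_\delta(v)=J_0(v)+\delta\|\Phi\Gamma_v\|_1.$$

Let $\delta'$ be the supremum in (8). If $\delta>\delta'$, then $J_\delta(v)\ge(\delta-\delta')\|\Phi\Gamma_v\|_1$. If $\delta<\delta'$, then $J_\delta$ is negative on a nonempty open set. This proves (8). In the latter case, the convex set $\mathcal V_\delta$ has interior points arbitrarily close to $0$, and part 1 completes the proof. ∎

## Appendix III: Proof of Theorem 2

The sequence $\mu^v\triangleq\Phi(1+\Delta_v)$ has constant term $1$, and

$$J_0(v)=\max_\pm\big(h(\pm\mu^v)-h(\pm\Phi)\big).$$

If $F$ is peak-optimal, then $J_0\ge0$, and (8) gives $\delta^*=0$.

Otherwise, some $\mu$ with $\mu_0=1$ has $h(\pm\mu)<h(\pm\Phi)$ for both signs. By truncation, $\mu$ may be taken polynomial. Since $\Phi^{-1}$ is a polynomial, $\Phi^{-1}\mu=1+zQ$ for a polynomial $Q$.

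Controllability makes $a$ and $b$ coprime, so $aX+bY=1$ for polynomials $X,Y$ of degree less than $n$. Here $X(0)=1$. Take the controller in Youla form [16],

$$\mathcal K=-\frac{Y+aQ}{X-bQ}.$$

It is causal, and it is internally stabilizing because $a(X-bQ)+b(Y+aQ)=1$. Its closed-loop map is $G_e=[X-bQ\;\;-(Y+aQ)]^\top$.

Since $E=[1\;z\;\cdots\;z^{n-1}]$, there is $v$ with $zEv=[-zY\;\;-zX]$. For this $v$,

$$\Delta_v=-zY(X-bQ)+zX(Y+aQ)=zQ.$$

Thus $\mu^v=\mu$ and $J_0(v)<0$, so $\delta^*>0$.

For a box, $h(\pm\mu)=\|\mu\|_1\sum_i\bar d_i$. Its unique minimizer with $\mu_0=1$ is $\mu=1$, and $\Phi=1$ means $\mathcal F=0$. ∎

## Appendix IV: Proof of Theorem 3

Put $\bar e=\sum_i\bar d_i$ and $\bar\eta=\bar e\sum_k\Phi_k$. Then $|e_t|\le\bar e$, $\eta=\Phi e$, and the intervals $\mathcal N_t$ converge to $[-\bar\eta,\bar\eta]$.

Choose $v^\circ$ with $zEv^\circ=[-a(1)z\;\;b(1)z^n]$. The row $zEv^\circ+[a\;\;-b]$ vanishes at $z=1$ but not at $z=0$. It therefore equals $(1-z)H$ for a nonzero polynomial row $H$. Define $\beta_t(v)\triangleq\eta_t+CM_tv$. By (5) and (9),

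$$\beta(v^\circ)=\Phi H(1-z)\zeta-\Phi Ex_0.\tag{18}$$

Set $\gamma_0=\bar\eta/(4\|\Phi H\|_1)$, and fix a trajectory that settles with constants $L$ and $\theta$. Choose $K$ with

$$2\sup_t|\zeta_t|\sum_{k>K}|[\Phi H]_k|\le\bar\eta/8,$$

and put $\theta'=\min\{\bar\eta,\ \theta\min_{k\le K+L}\Phi_k\}$. For large $t$, the interval $\mathcal N_t$ contains every number of modulus at most $\bar\eta-\theta'/2$. Consider such a $t$.

*(i) $|\eta_t|\ge\bar\eta-\theta'$.* Positivity of $\Phi$ forces $e_{t-K-L},\dots,e_t$ to lie within $\theta$ of the same endpoint of $[-\bar e,\bar e]$. Hence $|\zeta_{t-k}-\zeta_{t-k-1}|\le\gamma_0$ for $k\le K$, and (18) gives $|\beta_t(v^\circ)|\le3\bar\eta/8+o(1)$.

Since $M_t$ is bounded, $|\beta_t(v)|\le\bar\eta/2$ for all $v$ in a fixed open ball about $v^\circ$, once $t$ is large. Thus $\beta_t(v)\in\mathcal N_t$, and for $s\in[0,1]$,

$$\eta_t+CM_t(sv)=(1-s)\eta_t+s\beta_t(v)\in\mathcal N_t.$$

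*(ii) $|\eta_t|<\bar\eta-\theta'$.* Boundedness of $M_t$ gives $\eta_t+CM_t(sv)\in\mathcal N_t$ for all small $s$, uniformly in $t$ and over the same ball.

At the finitely many remaining times, $\eta_t$ is a.s. interior to $\mathcal N_t$. A sufficiently small positive multiple of the ball therefore satisfies (4) at every time. By Lemma 1, $\Pi_\infty$ has nonempty interior.

Under Assumption 2, $(1-z)\zeta=G_e(1-z)e+(1-z)G_rr+o(1)$. Since $G_e$ and $G_r$ are summable, the loop settles to within $\gamma_0$ for all small $\delta$. Theorem 1(2) then forces $\delta^*>0$. ∎

## Appendix V: Proof of Theorem 4

Part 3 follows from Lemma 2(2) by letting $\rho_1\downarrow\rho$ and $\gamma\uparrow1$ along sequences. The claim for $\rho=0$ follows from Lemma 2(3) with $L=n$.

### A. Reduction to a boundary probability

Let $F\xi=\nu\xi$ with $|\nu|=\rho$, and let $W$ be the real span of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. Define the event

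$$\mathcal B_t(\epsilon)\triangleq\{\eta_t+Cw\notin\mathcal N_t\text{ for some }w\in W,\ |w|\le\epsilon\},$$

which depends only on the disturbances.

If the columns of $v$ lie in $W$, then $M_tv\in W$ and $|M_tv|\le c|v|\sup_t|\zeta_t|$. Hence, if none of $\mathcal B_1(\epsilon),\dots,\mathcal B_T(\epsilon)$ occurs and $\epsilon$ is small, Lemma 1 gives

$$\operatorname{diam}\Pi_T\ge\frac{\epsilon}{c(1+\sup_t|\zeta_t|)}.\tag{19}$$

For $q=1$, observability gives $CW=\mathbb R$, so a whole ball of this order of radius satisfies (4).

Put $\epsilon=\exp(-s)$ and $K=\lfloor s/\Lambda\rfloor$. It is shown below that

$$\limsup_{s\to\infty}s^{-2}\log\Pr\mathcal B_K(\epsilon)\le-\frac{n'}{2\Lambda},\tag{20}$$

with $n'=1$ in general and $n'=n$ under nonresonance.

If a shift $Cw$ can be absorbed by the most recent summands of $\mathcal N_t$, it can be absorbed by the whole sum. Therefore $\Pr\mathcal B_t(\epsilon)$ is nonincreasing in $t\ge1$. Also $\Pr\mathcal B_1(\epsilon)\le c\epsilon$ by (17). Consequently,

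$$\Pr\bigcup_{t=1}^T\mathcal B_t(\epsilon)\le cK\epsilon+T\Pr\mathcal B_K(\epsilon).$$

Take $T=2^i$ and $s=\gamma\sqrt{2\Lambda\log T/n'}$ with $\gamma>1$. By (20), these bounds are summable in $i$. Borel–Cantelli and (19), applied at the next power of two, give $\limsup_TR_T\le\gamma\sqrt{2\Lambda/n'}$. Letting $\gamma\downarrow1$ proves parts 1 and 2, subject to (20).

### B. The general case

Each $w\in W$ equals $F^kw_k$ for some $w_k\in W$ with $|w_k|\le c\rho^{-k}|w|$. If $d_{K-1-k}+w_k\in\mathbb D$ for one $k<K$, then $\eta_K+Cw\in\mathcal N_K$. On $\mathcal B_K(\epsilon)$, every $d_{K-1-k}$ must therefore lie within $c\epsilon\rho^{-k}$ of $\partial\mathbb D$. By (17),

$$\log\Pr\mathcal B_K(\epsilon)\le-\sum_{k<K}(s-k\Lambda)+O(s)=-\frac{s^2}{2\Lambda}+O(s).$$

### C. The nonresonant case

Take $\nu$ as in the definition of nonresonance, with left eigenvector $\psi$ normalized by $\psi\xi=1$. Let $\Omega$ be the finite set of unit edge directions of $\mathbb D$.

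The directions of each facet of $\mathcal N_K$ are spanned by $q-1$ vectors of the form $CF^k\omega$, with $k<K$ and $\omega\in\Omega$. Thus there are at most $cK^{q-1}$ facets. On $\mathcal B_K(\epsilon)$, the inequality of some facet, with outer normal $\ell$, is violated. Put $a_\ell=|\ell C\xi|$ and $g_k=\ell CF^k$. Then $a_\ell>0$ and

$$\sum_{k<K}\big(h_{\mathbb D}(g_k)-g_kd_{K-1-k}\big)<\ell Cw\le c\epsilon a_\ell.\tag{21}$$

It remains to bound the probability of (21), uniformly in $\ell$ with $a_\ell>0$.

Fix $\beta\in(0,1)$. Szemerédi's theorem [17] provides $N_0$ such that, among any $N_0$ consecutive integers, every subset of size at least $\beta N_0/|\Omega|$ contains an arithmetic progression of length $n+1$.

For each step $1\le i\le N_0$, the eigenvalue $\nu^i$ of $F^i$ is simple. Its spectral projector is therefore a polynomial in $F^i$, say $\xi\psi=\sum_{l<n}c_{il}F^{il}$. It follows that

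$$(\ell C\xi)\,\nu^k\,(\psi\omega)=\sum_{l<n}c_{il}\,g_{k+il}\,\omega.\tag{22}$$

Choose $\kappa>0$, independent of $\ell$, with $\kappa\max_i\sum_l|c_{il}|<\min_{\omega\in\Omega}|\psi\omega|$. By (22), for each $\omega$ the set

$$\{k\ge0\mid|g_k\omega|<\kappa a_\ell\rho^k\}$$

contains no progression of length $n+1$ with step at most $N_0$. Call $k$ *good* if it belongs to none of these sets. Splitting into blocks of length $N_0$ shows that at most $\beta K+N_0$ indices $k<K$ are not good.

For a good $k$, let $d^*$ be a vertex maximizing $g_kd$. Every $d\in\mathbb D$ can be written as $d^*+\sum_\omega t_\omega\omega$, with $t_\omega\ge0$ and $\omega$ ranging over the edges leaving $d^*$. Along these edges, $g_k\omega\le0$. Hence

$$h_{\mathbb D}(g_k)-g_kd=\sum_\omega t_\omega|g_k\omega|\ge\kappa a_\ell\rho^k|d-d^*|.$$

All summands in (21) are nonnegative. Thus (21) confines $d_{K-1-k}$, for each good $k$, to a fixed ball of radius $c\epsilon\rho^{-k}/\kappa$. Independence and a union bound over the facets give

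$$\log\Pr\mathcal B_K(\epsilon)\le-n\sum_{\substack{k<K\\k\text{ good}}}(s-k\Lambda)+O_\beta(s)\le-\frac{ns^2}{2\Lambda}(1-2\beta)+O_\beta(s).$$

Letting $s\to\infty$ and then $\beta\downarrow0$ proves (20). ∎

## Appendix VI: Proof of Theorem 5

For $t\ge n+\deg\lambda$, the left side of (11) equals $[\lambda(e+zEv\zeta)]_t$, where $v=p-\bar p$. At $v=0$ it is at most $h(\lambda)$. This proves part 1 for any finite $\mathcal L$. The bank for part 2 is constructed in three steps.

*(i) One filter for one direction.* The idea is borrowed from the resolvent criterion for dissipative operators [18]. Let $\Delta\ne0$ be a summable $q\times q$ sequence with $\Delta_0=0$, and fix $0<\epsilon<1/\|\Delta\|_1$. Then some summable row $\lambda$ satisfies

$$h(\lambda-\epsilon\lambda\Delta)<h(\lambda).\tag{23}$$

Otherwise, multiplication by $(I-\epsilon\Delta)^{-1}$ would never increase $h$. For every constant row $\ell$, the sequences $\ell(I-\epsilon\Delta)^{-N}$, $N\ge1$, would then be bounded in $\|\cdot\|_1$. However, if $\Delta_i$ is the first nonzero coefficient of $\Delta$, their coefficient of $z^i$ is $N\epsilon\ell\Delta_i$. This is unbounded for a suitable $\ell$.

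By continuity, $\lambda$ in (23) may be taken polynomial. Moreover, there is $\kappa>0$ such that $h(\lambda-\epsilon\lambda\Delta')\le h(\lambda)-\kappa\epsilon$ for all $\Delta'$ in a neighborhood of $\Delta$. Convexity then gives

$$h(\lambda+s\lambda\Delta')-h(\lambda)\ge\kappa s\qquad\forall s\ge0.\tag{24}$$

*(ii) Finitely many filters for all loops.* Let $\mathcal C$ be the set of ratios $P/\chi$ in which:

- $P$ is a real $q\times q$ polynomial of degree at most $n+n_0$, with $P(0)=0$ and $\|P\|_1=1$;
- $\chi=\prod_{i=1}^{n_0}(1-\nu_iz)$ has real coefficients, with $|\nu_i|\le\varrho_0$.

This set is compact in $\|\cdot\|_1$ and does not contain $0$. By (6), every nonzero $\Delta_v$ of an admissible loop is a positive multiple of an element of $\mathcal C$.

Cover $\mathcal C$ by finitely many neighborhoods from step (i). Let $\mathcal L$ consist of their filters and the $q$ constant coordinate rows. It depends only on $\mathbb D$, $q$, $n_0$ and $\varrho_0$.

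*(iii) Use of persistent excitation.* By (24), there is $\kappa_1>0$ such that

$$\max_{\mathcal L}j_\lambda(v)\ge\kappa_1\|\Delta_v\|_1.$$

The coordinate rows give

$$\max_{\mathcal L}j_\lambda(v)\ge\frac\delta q\|\Gamma_v\|_1-c\|\Delta_v\|_1.$$

A convex combination with sufficiently small positive weight on the second inequality yields

$$\max_{\mathcal L}j_\lambda(v)\ge\kappa_2\big(\|\Delta_v\|_1+\delta\|\Gamma_v\|_1\big),\qquad\kappa_2>0.$$

Under persistent excitation, the bracket is a norm in $v$. For large $T$, (11) implies $p-\Pi_T\subseteq\mathcal P_T$. Lemma 2(3) proves part 2 with $\alpha=1/(nL)$ and $L=n+\max_{\mathcal L}\deg\lambda$. ∎
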